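# Agnostic Active Learning of Single Index Models with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gajjar, Tai, Xu, Hegde, Li and Musco (COLT 2024) showed that a number of labels nearly linear in the dimension $d$ suffices to fit a single index model $f(\langle w,x\rangle)$ under adversarial noise, whether the Lipschitz link $f$ is known or unknown. Their guarantee and its later refinements contain an additive term that charges $\varepsilon t^2$ to each example with $\langle w^\star,x\rangle=t$.

We determine, up to logarithmic factors, how far this charge can be lowered with non-adaptive labels. For every modulus of continuity and every bound on the number of monotone pieces of $f$, we prove an explicit lower bound and give an algorithm that attains it. For bounded Lipschitz links, the optimal charge grows like $\varepsilon\log|t|$ when the link is known and like $\varepsilon|t|$ when it is unknown. It stays of order $\varepsilon$ when the link is monotone. Known and unknown links, which had the same guarantee in earlier work, therefore differ exponentially. We also show that lowering $t^2$ to $o(t^2)$ forces the number of labels to grow with the number of examples, even for adaptive algorithms.

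## 1 Introduction

An active learner sees many examples and pays only for the labels it requests. This model suits scientific computing, where one label may require solving a differential equation. Since the fitted model is rarely exact in such applications, one wants *agnostic* guarantees, which hold for arbitrary labels.

Formally, we are given $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$, and we may query entries of an arbitrary $y\in\mathbb R^n$. The aim is to compete with the best model in a class, up to a multiplicative factor and an additive term. This paper asks how small the additive term can be.

### 1.1 The Additive Term for Single Index Models

A *link* is a function $f:\mathbb R\to\mathbb R$ with $f(0)=0$. For a set $\mathcal F$ of links, let

$$\mathcal L(f,w)=\|f(Xw)-y\|^2,\qquad \mathsf{OPT}=\inf_{f\in\mathcal F,\ w\in\mathbb R^d}\mathcal L(f,w).$$

The link is *known* if $\mathcal F$ has one element. We call $\langle x_i,w\rangle$ the *pre-activation* of example $i$. A guarantee that mentions a minimizer $(f^\star,w^\star)$ is required to hold for every minimizer.

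**Theorem 1** (Theorems 2 and 3 of [GTX+24]). *Let $\mathcal F$ consist of one $1$-Lipschitz link, or of all $1$-Lipschitz links. With $\tilde O(d/\varepsilon^2)$ leverage score samples in the first case, and $\tilde O(d\varepsilon^{-2}\log^2 n)$ in the second, one can find a model that satisfies, with probability $0.99$,*

$$\mathcal L(\hat f,\hat w)\le C\cdot\mathsf{OPT}+\varepsilon\|Xw^\star\|^2 .$$

The factor $C$ has since been reduced to $1+\varepsilon$ by Li and Tai [LT25] for known links, and by In, Li, Tai and Wu [ILTW26] for unknown links. For the squared loss, both keep the term $\varepsilon\|Xw^\star\|^2$. Some additive term is needed to avoid exponentially many labels [GHM23], but that result does not determine which one.

### 1.2 Comparison to Non-active Guarantees for Bounded Links

For a bounded link such as $\tanh$, a few deeply saturated examples can make $\varepsilon\|Xw^\star\|^2$ exceed $\|y\|^2$. The zero model then satisfies Theorem 1. Non-active guarantees for bounded targets, such as those of [GGKS23], have additive error $\varepsilon n$ instead. This is too large when the signal lives on a small part of the data.

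It is natural to ask for the better of the two charges on each example, that is, $\varepsilon\sum_i\min\{\langle x_i,w^\star\rangle^2,1\}$. With about $d/\varepsilon$ labels, we show that this is possible for monotone links and impossible for general bounded Lipschitz links, even known ones.

### 1.3 Our Results

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal C(\omega,p)$ be the set of links that satisfy $|f(x)-f(x')|\le\omega(|x-x'|)$ and have at most $p$ monotone pieces. The value $p=\infty$ imposes no condition on the pieces. For $\varepsilon\in(0,1]$, define

$$\Phi_\varepsilon(t)=\max_{1\le\lambda\le p}\ \omega(|t|/\lambda)^2\min\{1,\varepsilon\rho(\lambda)\},\qquad 
\rho(\lambda)=\begin{cases}1+\ln\lambda&\text{for a known link,}\\ \lambda&\text{for an unknown link.}\end{cases}\tag{1}$$

For a vector $z$, write $\Phi_\varepsilon(z)=\sum_i\Phi_\varepsilon(z_i)$. The following table evaluates (1) up to constants, which depend on $s$ in the last row.

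| Links | Known | Unknown |
|---|---|---|
| $1$-Lipschitz | $\varepsilon t^2$ | $\varepsilon t^2$ |
| $1$-Lipschitz, bounded by $1$, monotone | $\varepsilon\min\{t^2,1\}$ | $\varepsilon\min\{t^2,1\}$ |
| $1$-Lipschitz, bounded by $1$ | $\min\{1,\varepsilon\ln(1+t^2)\}$ | $\min\{1,\varepsilon t^2,\varepsilon\lvert t\rvert\}$ |
| $s$-Hölder, $0<s\le1$ | $\varepsilon\lvert t\rvert^{2s}$ | $\varepsilon^{\min\{1,2s\}}\lvert t\rvert^{2s}$ |

Our first result shows that the charge (1) is unavoidable at every scale $t$. It holds without noise, and the algorithm may output any vector.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, $d\ge C\ln(2/\varepsilon)$ and $t>0$, and fix $\omega$ and $p$. In each of the two settings there are a matrix $X$ with $d$ columns and $O(d/\varepsilon)$ rows, and a random target $y=f(Xw)$ with $f\in\mathcal C(\omega,p)$ and $0<\|Xw\|_\infty\le t$, such that the following holds. The output $\hat y$ of any algorithm that reads at most $cd/(\varepsilon\ln^2(2/\varepsilon))$ labels satisfies*

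$$\|\hat y-y\|^2\ \ge\ c\,\Phi_\varepsilon(t)\,\|Xw\|_0$$

*with probability at least $1/3$. In the known setting, $f$ is fixed and the algorithm may be adaptive. In the unknown setting, the algorithm is assumed to be non-adaptive.*

Suppose such an algorithm guarantees error $K\cdot\mathsf{OPT}+\sum_i\Psi(|\langle x_i,w^\star\rangle|)$ throughout $\mathcal C(\omega,p)$ with probability above $2/3$, where $\Psi$ is non-decreasing and $\Psi(0)=0$. Theorem 2 gives $\Psi\ge c\,\Phi_\varepsilon$ pointwise, however large $K$ is.

Our second result attains this bound.

**Theorem 3.** *Let $\varepsilon,\eta\in(0,1]$. Let $\mathcal F$ be any set of links, each assigned a class $\mathcal C(\omega_f,p_f)$ that contains it. Let $\Phi_{\varepsilon,f}$ be the corresponding function (1), in its known version if $|\mathcal F|=1$. There is an algorithm that reads*

$$O\Big(\frac d\varepsilon\,\log^6\frac{2d}{\varepsilon}\,\log 2n\Big)$$

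*labels, chosen non-adaptively from $X$ and $\varepsilon$ alone, and returns $(\hat f,\hat w)\in\mathcal F\times\mathbb R^d$ with*

$$\mathbb E\,\mathcal L(\hat f,\hat w)\le(1+\eta)\,\mathcal L(f,w)+\frac C\eta\,\Phi_{\varepsilon,f}(Xw)\qquad\text{for all }f\in\mathcal F,\ w\in\mathbb R^d .$$

Multiplying $\varepsilon$ by a factor $a\ge1$ increases (1) by at most that factor. So, in the range of Theorem 2 and up to logarithmic factors, the best additive term available from $m$ non-adaptive labels is $\Phi_{d/m}$.

For Lipschitz links, taking $\varepsilon=c\eta^2$ and applying Markov's inequality to $\mathcal L-\mathsf{OPT}$ recovers the squared loss case of [ILTW26], with a single factor of $\log n$. For sigmoidal links, the weights disappear from the guarantee altogether.

**Corollary 4.** *Let $\mathcal F$ be any set of nonzero, continuous, odd, non-decreasing links that are concave on $[0,\infty)$. Then the algorithm of Theorem 3 achieves $\mathbb E\,\mathcal L(\hat f,\hat w)\le(1+\eta)\mathsf{OPT}+C(\varepsilon/\eta)\|y\|^2$.*

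*Proof.* Take $\omega_f=2f$ and $p_f=1$, so that $\Phi_{\varepsilon,f}(Xw)=4\varepsilon\|f(Xw)\|^2$. Only models with $\mathcal L(f,w)\le\|y\|^2$ matter, and these have $\|f(Xw)\|\le2\|y\|$. ∎

For a known link, the label count in Theorem 1 does not depend on $n$. Our last result shows that no improvement to a subquadratic charge can keep this property.

**Theorem 5.** *Let the link be $f(x)=\min\{1,(x-1)_+\}$. Let $\psi$ be even and non-decreasing on $[0,\infty)$, with $0\le\psi(t)\le t^2$ and $\psi(t)=o(t^2)$ as $t\to\infty$. Fix $K\ge1$, $\varepsilon\le c$ and $d\ge C\ln(1/\varepsilon)$. Suppose an adaptive algorithm reads at most $m(n)$ labels on $n\times d$ inputs and, with probability $2/3$, achieves*

$$\|\hat y-y\|^2\le K\cdot\mathsf{OPT}+\varepsilon\sum_i\psi(\langle x_i,w^\star\rangle).$$

*Then $m(n)\to\infty$. If moreover $\psi(t)\le t^s$ for all $t\ge1$ and some $s<2$, then for $n\ge d/\varepsilon$,*

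$$m(n)=\Omega_{K,s}\Big(\frac{d\,\ln(2n\varepsilon/d)}{\varepsilon\ln(1/\varepsilon)}\Big).$$

The case $\psi(t)=\min\{t^2,1\}$ shows that the label count in Theorem 3 is optimal up to a factor $\operatorname{polylog}(d/\varepsilon)$.

**Technical contributions in Theorem 2.** View the interval $[-t,t]$ at resolution $t/\lambda$. Each coordinate of $w$ then carries about $\log\lambda$ bits, whereas an unknown link carries about $\lambda$ bits. Our constructions make each bit move a label by about $\omega(t/\lambda)$ and hide that label among many uninformative ones. This produces the two functions $\rho$ in (1).

**Technical contributions in Theorem 3.** The proof of Theorem 1 confines $Xw$ to a Euclidean ball. Sublevel sets of $\Phi_\varepsilon$ may be non-convex and unbounded, and leverage score sampling can need polynomially many labels in $n$ for our guarantee (Section 4). We instead split the rows into $O(\log n)$ layers. Within a layer, a sublevel set lies close to a small number of low-dimensional affine subspaces. The cost of describing a pre-activation in this cover is logarithmic in its size, which matches the lower bound.

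### 1.4 Additional Discussion of Related Work

Hiding a label among nearly orthogonal rows is an idea used for ReLU in [GHM23, ILTW26]. We combine it with digit extraction, a standard device in VC dimension lower bounds [BMM98]. The geometrically scaled copies in Theorem 5 follow the sensitivity lower bounds of [MMWY22].

The bounded rows of our table involve the Tukey, Cauchy and Huber functions. Row sampling for such functions has been studied when they are the *loss* of a linear model [CWW19, MMWY22, JLLS24]. Here the loss is always squared, and these functions arise as the optimal charges.

Our upper bound uses the row reweighting theorem of [CLM+15] and, as in [GTX+24], dual Sudakov minoration. The split into large and small coordinates appears in [CWW19]. Describing a vector through a random spanning set of rows is in the spirit of Karger's cut counting [Kar00]. We also use offset symmetrization [LRS15] and repeated sampling of residuals, as in Monte Carlo approximation [Kri19].

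**Remark on computational efficiency.** All our results count labels. The estimator solves non-convex problems, and we make no claim about its running time.

## 2 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|z\|$, the number of nonzero entries is $\|z\|_0$, and $z_I$ is the restriction of $z$ to $I$. Links act on vectors entrywise, while the penalties $\Phi,\phi,\psi$ are summed over entries. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

A *model* is a pair $h=(f,w)\in\mathcal F\times\mathbb R^d$. We also write $h$ for its prediction vector $f(Xw)$. With $\varepsilon$ fixed, we put $\varphi_i(h)=\Phi_{\varepsilon,f}(\langle x_i,w\rangle)$ and $\Phi(h)=\sum_i\varphi_i(h)$.

## 3 Preliminaries

The *leverage score* of row $i$ of a matrix $A$ is the least $\tau\ge0$ such that $(Aw)_i^2\le\tau\|Aw\|^2$ for all $w$. Call an even function $\phi$ *admissible* if $\phi(0)=0$, $\phi$ is non-decreasing on $[0,\infty)$, and $\phi(t)/t^2$ is non-increasing on $(0,\infty)$.

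Let $\Lambda=\min\{p,\rho^{-1}(1/\varepsilon)\}$. The maximum in (1) is attained in $[1,\Lambda]$, where $\varepsilon\rho(\lambda)\le1$. Extend $\rho$ to $[0,1]$ by $\rho(x)=x^2$.

**Lemma 6.**

*(a) $\Phi_\varepsilon$ is admissible.*

*(b) For all $r>0$, we have $\Phi_\varepsilon(t)\ge\varepsilon\,\omega(r)^2\rho(\min\{|t|/r,\Lambda\})$. Also $\Phi_\varepsilon(t)\ge\varepsilon f(t)^2$ for $f\in\mathcal C(\omega,p)$.*

*(c) If $\phi$ is admissible and all leverage scores of $A$ are at most $u$, then $\phi(\|Aw\|_\infty)\le u\,\phi(Aw)$.*

*Proof.* (a) By concavity, each function $t\mapsto\omega(|t|/\lambda)^2$ is admissible. Positive multiples and maxima preserve admissibility.

(b) If $|t|\ge r$, take $\lambda=\min\{|t|/r,\Lambda\}$ in (1). Otherwise take $\lambda=1$ and use $\omega(|t|)\ge\omega(r)|t|/r$. The second claim follows by taking $\lambda=1$.

(c) Let $M=\|Aw\|_\infty>0$. Then $\phi(Aw)\ge\phi(M)\|Aw\|^2/M^2\ge\phi(M)/u$. ∎

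### 3.1 Sampling by layers

Put $D=2\lceil\log_2 4d\rceil$.

**Lemma 7.** *There are a partition $[n]=R_1\cup\dots\cup R_J$ with $J\le\log_2 2n$, and matrices $A_j\in\mathbb R^{N_j\times d}$, with the following properties.*

1. *The rows of $X$ indexed by $R_j$ form a submatrix of $A_j$.*
2. *All leverage scores of $A_j$ are at most $2d/N_j$.*
3. *For every admissible $\phi$ and every $w$, we have $\sum_j\phi(A_jw)\le D\,\phi(Xw)$.*

*Proof.* Start with $H_1=[n]$. Given a nonempty $H_j$, let $N_j=|H_j|$ and apply Fact A.1 to the rows of $X$ in $H_j$, with $u=2d/N_j$. Let $A_j$ be the reweighted matrix, $R_j$ the rows of weight $1$, and $H_{j+1}=H_j\setminus R_j$. Then $|H_{j+1}|\le N_j/2$. This gives the bound on $J$ and the first two properties.

The set $H_{j+D/2}$ has at most $N_j/(4d)$ elements. By Lemma 6(c), its rows contribute at most half of $\phi(A_jw)$. Since all weights are at most $1$,

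$$\phi(A_jw)\le2\sum_{i\in R_j\cup\dots\cup R_{j+D/2-1}}\phi(\langle x_i,w\rangle),$$

where sets with index above $J$ are empty. Summing over $j$ counts each row at most $D/2$ times. ∎

**Sampling process.** Let $k=\lceil(d/\varepsilon)\ln^5(8d/\varepsilon)\rceil$, so that

$$dD\ln^4k\lesssim\varepsilon k.\tag{2}$$

From each $R_j$, draw $k$ independent uniform indices. Each drawn index $i$ contributes the row $\sqrt{|R_j|/k}\;e_i^\top$ to a sampling matrix $S$. Then $\mathbb E\,S^\top S=I$. The sampled penalty $\hat\Phi(h)=\sum_i(S^\top S)_{ii}\,\varphi_i(h)$ has expectation $\Phi(h)$.

## 4 Main Results

Both lower bounds use vectors $v_1,\dots,v_q\in\{\pm1\}^b$, where $b=\lceil16\ln2q\rceil$, such that

$$|\langle v_i,v_{i'}\rangle|\le b/2\qquad(i\ne i').\tag{3}$$

They exist because, by Hoeffding's inequality, a random pair violates (3) with probability at most $2e^{-b/8}$. Our targets come from fixed distributions, so it suffices to consider deterministic algorithms. Unused columns of $X$ are zero.

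**Proof of Theorem 2.** Let $\lambda\in[1,\Lambda]$ attain the maximum in (1). Put

$$r=t/\lambda,\qquad\theta=\varepsilon\rho(\lambda)\in[\varepsilon,1],\qquad q=\lceil48/\theta\rceil .$$

Then $b\lesssim\ln(2/\varepsilon)$ and

$$\omega(r)^2/q\ \ge\ \Phi_\varepsilon(t)/49.\tag{4}$$

The matrix $X$ is block diagonal, with $B=\lfloor d/b\rfloor\ge d/(2b)$ identical blocks of $b$ columns. The link has the form $f(x)=\omega(r)\,g(x/r)$, where $g$ is a $1$-Lipschitz link with values in $[0,1]$. Such an $f$ has modulus $\omega$, since $\omega(r)\min\{1,\delta/r\}\le\omega(\delta)$ for all $\delta\ge0$.

*Known link: the construction.* Let $\beta=16b$. Let $L$ be the largest integer with $4\beta^{L-1}\le\lambda$, or $L=1$ if $\lambda<4$. Then $\beta^{L-1}\le\lambda<4\beta^L$, and hence $L\le\rho(\lambda)\le2L\ln\beta$.

Each block has the rows $\beta^{-\ell}v_i$ for $0\le\ell<L$ and $i\in[q]$. The $q$ rows that share a block and a value of $\ell$ form a *group*. There are $G=BL$ groups and $n=Gq$ rows, and

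$$\frac{12d}{\varepsilon\, b\ln\beta}\le n\le\frac{49d}\varepsilon .$$

Mark one uniformly random row in each group, independently. On a block whose marks are $i(0),\dots,i(L-1)$, set $w=\frac rb\sum_{\ell}\beta^{\ell}v_{i(\ell)}$. Then

$$\frac{\langle\beta^{-\ell}v_i,w\rangle}r=\sum_{\ell'=0}^{L-1}\beta^{\ell'-\ell}\,\frac{\langle v_i,v_{i(\ell')}\rangle}b.\tag{5}$$

The terms with $\ell'>\ell$ are even integers. Those with $\ell'<\ell$ total at most $1/(\beta-1)\le1/8$ in absolute value. The term $\ell'=\ell$ equals $1$ on the marked row and lies in $[-1/2,1/2]$ on the other rows.

If $L=1$, then (5) lies in $[-1,1]$, and we take the monotone function $g(x)=\min\{1/4,(x-1/2)_+\}$. If $L\ge2$, then (5) is at most $2\beta^{L-1}\le\lambda$ in absolute value, and we take

$$g(x)=\min\big\{\tfrac14,\ \big(\tfrac38-\operatorname{dist}(x,2\mathbb Z+1)\big)_+\big\}\qquad\text{for }|x|\le2\beta^{L-1},$$

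with $g=0$ elsewhere. This function is monotone between consecutive integers, so it has at most $4\beta^{L-1}\le p$ monotone pieces.

In both cases $f\in\mathcal C(\omega,p)$ and $\|Xw\|_\infty\le t$. The label is exactly $a=\omega(r)/4$ on marked rows and $0$ on all others.

*Known link: the analysis.* For small $c$, the algorithm makes at most $Gq/32$ queries. Say that it *selects* row $i$ if $\hat y_i>a/2$. A misclassified row costs at least $a^2/4$. So if $\|\hat y-y\|^2<a^2G/8$, then fewer than $3G/2$ rows are selected, and more than $G/2$ of them are marked. Let the algorithm also query the selected rows, stopping after $\lfloor3G/2\rfloor$ of them. It now makes at most $Q=Gq/16$ queries.

Conditionally on the past, a query to a group with at most $q/2$ earlier queries discovers its mark with probability at most $2/q$. At most $2Q/q$ groups receive more than $q/2$ queries. The expected number of marks discovered is therefore at most $4Q/q=G/4$. By Markov's inequality, with probability at least $1/2$,

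$$\|\hat y-y\|^2\ge\frac{a^2G}8=\frac{\omega(r)^2}{128q}\,n .$$

The claim follows from (4) and $\|Xw\|_0\le n$.

*Unknown link.* Let $L=\lfloor\lambda\rfloor\le p$. Each block now has the rows $\frac{L+\ell}{2L}v_i$ for $\ell\in[L]$ and $i\in[q]$. A group consists of the $L$ rows that share a block and a value of $i$. Here $n=BqL$ lies between $12d/(\varepsilon b)$ and $49d/\varepsilon$.

Choose one group uniformly at random. If its vector is $v_i$, set $w=tv_i/b$ on its block and $w=0$ elsewhere. Then $\|Xw\|_\infty=t$ and $\|Xw\|_0\le qL$. Put $z_\ell=\lambda(L+\ell)/(2L)$ for $0\le\ell\le L$. The chosen group has pre-activations $rz_1,\dots,rz_L$, and by (3) all other pre-activations are at most $rz_0$.

Let $g$ vanish on $(-\infty,z_0]$ and take independent uniform values in $\{0,1/2\}$ at $z_1,\dots,z_L$. Interpolate linearly, and keep $g$ constant after $z_L$. The spacing is at least $1/2$, so $g$ is $1$-Lipschitz. It has at most $L$ monotone pieces. The labels are independent fair choices from $\{0,\omega(r)/2\}$ on the chosen group and are zero elsewhere.

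For small $c$, a non-adaptive algorithm reads a fixed set of at most $n/8$ rows. In expectation at most $L/8$ of them lie in the chosen group. So with probability at least $3/4$, at least $L/2$ of that group's labels are unread.

Condition on the group and on the labels read, which fixes $\hat y$. Each unread label has a possible value at distance at least $\omega(r)/4$ from its prediction, and takes that value independently with probability $1/2$. With probability at least $1/2$, at least half of them do. Thus, with probability at least $3/8$,

$$\|\hat y-y\|^2\ge\frac{L\,\omega(r)^2}{64}\ge\frac{\omega(r)^2}{64q}\,\|Xw\|_0 .$$

Again (4) finishes the proof. ∎

Adaptivity does not close the exponential gap between the two settings. For $p=\infty$, run the last construction with a single group and $\lambda=L=2m$. Any adaptive algorithm with $m$ queries leaves half the labels unread, so it incurs error $\gtrsim\omega(t/2m)^2$ per row with probability at least $1/2$. For bounded Lipschitz links this is a constant already at $t=2m$. With a known link, Theorem 3 gives small error per row until $\ln t$ reaches $m/d$, up to logarithmic factors.

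**Proof of Theorem 5.** Put $q=\lfloor1/(384\varepsilon)\rfloor\ge3$ and $B=\lfloor d/(b+1)\rfloor\ge1$. Given $L\ge1$, choose an even integer $\beta$ so large that $\mu=\beta^2/2\ge8K+1$ and

$$\psi(4\beta^j)\le16\cdot4^{-j}\beta^{2j}\qquad(1\le j<L).\tag{6}$$

This is possible because $\psi(t)=o(t^2)$. Let $X$ have $B$ diagonal blocks. For each $i\in[q]$ and $0\le\ell<L$, a block contains a group of $\mu^\ell$ copies of the row $\beta^{-\ell}(v_i,1)$. Pad with zero rows as needed. The target $y$ is the indicator vector of a uniformly random group, say group $(i,\ell)$ of some block.

Set $w=\beta^\ell(4v_i/b,-2)$ on that block and $w=0$ elsewhere. Group $(i',\ell')$ of the block has pre-activation $2\beta^{\ell-\ell'}$ if $i'=i$, and a pre-activation in $[-4\beta^{\ell-\ell'},0]$ otherwise. So the prediction is $1$ on the groups $(i,\ell')$ with $\ell'\le\ell$ and $0$ elsewhere. Its loss is

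$$\sum_{\ell'<\ell}\mu^{\ell'}\le\frac{\mu^\ell}{\mu-1}\le\frac{\|y\|^2}{8K}.$$

This $w$ is a minimizer. Indeed, a competitor that predicts $0$ on group $(i,\ell)$ pays at least $\mu^\ell$. Any other competitor gives that group a pre-activation above $1$, and so predicts $1$ on every group $(i,\ell')$ with $\ell'<\ell$.

Using $\psi(t)\le t^2$ for $\ell'\ge\ell$ and (6) for $\ell'<\ell$, we get

$$\varepsilon\,\psi(Xw)\le16\,\varepsilon q\mu^\ell\sum_{j\in\mathbb Z}2^{-|j|}\le\frac{\|y\|^2}8 .$$

A successful output therefore satisfies $\|\hat y-y\|\le\|y\|/2$. The $BqL$ targets are orthogonal, so no output succeeds for two of them.

Run the algorithm with every query answered by $0$. This run touches at most $m(n)$ groups, and it is the true run for every other target. Hence the algorithm succeeds on at most $m(n)+1$ targets, which gives $m(n)\ge BqL/3$. Since $L$ was arbitrary, $m(n)\to\infty$.

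If $\psi(t)\le t^s$ for $t\ge1$, then (6) holds whenever $\beta^{2-s}\ge4$. So $\beta$ can be chosen to depend only on $K$ and $s$. The construction has at most $(d/\varepsilon)\mu^{L-1}$ rows, and we take $L=1+\lfloor\log_\mu(n\varepsilon/d)\rfloor$. ∎

In this example, the rows at level $\ell$ contribute $2^{-\ell}$ times a fixed matrix to $X^\top X$. They therefore carry at most a $2^{-\ell}$ fraction of the total leverage. For $\psi(t)=\min\{t^2,1\}$, leverage score sampling needs $\Omega(2^L)=(n\varepsilon/d)^{\Omega(1)}$ draws even to see the last level. This is why we sample by layers.

The upper bound rests on the following inequality, proved in Section 5.

**Lemma 8** (Non-linear concentration). *There is a universal constant $C_1$ such that, for every $\xi\in\mathbb R^n$ and $\eta>0$,*

$$\mathbb E\sup_h\Big[2\big\langle(S^\top S-I)\xi,\ h\big\rangle-\operatorname{pen}(h)\Big]\le\eta\|\xi\|^2,\qquad\text{where }\operatorname{pen}(h)=\frac{C_1}\eta\big(\Phi(h)+\hat\Phi(h)\big).$$

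**Proof of Theorem 3.** We assume $\eta\le1/4$ and prove the bound with $1+4\eta$ in place of $1+\eta$. Rescaling $\eta$ then gives the theorem.

Draw $T=1+\lceil\log_2(1/\varepsilon)\rceil$ independent copies of $S$ and read all their labels, at most $TJk$ in total. Start from a model $h^0$ with $w=0$. In round $\ell\in[T]$, use the $\ell$-th copy of $S$ to form

$$\tilde y=h^{\ell-1}+S^\top S\,(y-h^{\ell-1}),$$

which involves only labels that were read. Choose a model $h^\ell$ with

$$\|h^\ell-\tilde y\|^2+\operatorname{pen}(h^\ell)\le\inf_h\big[\|h-\tilde y\|^2+2\operatorname{pen}(h)\big].\tag{7}$$

To see that one exists, take a minimizing sequence for the right side. If its penalties do not tend to zero, some term satisfies (7). If they do, its predictions tend to zero by Lemma 6(b), and $w=0$ satisfies (7).

Fix a model $h$, and put $v=\tilde y-y=(S^\top S-I)(y-h^{\ell-1})$. Expanding the squares in (7) gives

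$$\mathcal L(h^\ell)\le\mathcal L(h)+2\operatorname{pen}(h)-2\langle v,h\rangle+\big[2\langle v,h^\ell\rangle-\operatorname{pen}(h^\ell)\big].$$

Condition on the earlier rounds. Then $\mathbb Ev=0$, and Lemma 8 applies with $\xi=y-h^{\ell-1}$. Therefore

$$\mathbb E\,\mathcal L(h^\ell)\le\mathcal L(h)+\frac{4C_1}\eta\Phi(h)+\eta\,\mathbb E\,\mathcal L(h^{\ell-1}).$$

Iterating, and using $\eta^T\le\eta\varepsilon$, we obtain

$$\mathbb E\,\mathcal L(h^T)\le(1+2\eta)\Big(\mathcal L(h)+\frac{4C_1}\eta\Phi(h)\Big)+\eta\varepsilon\|y\|^2 .$$

Finally, $\varepsilon\|y\|^2\le2\mathcal L(h)+2\Phi(h)$ by Lemma 6(b). We return $h^T$. ∎

## 5 Proof of the non-linear concentration

We prove Lemma 8 in four steps. The two discretization lemmas are proved in Appendix B.

**Step 1: Symmetrization within a layer.** Fix a layer $(R,A)=(R_j,A_j)$. Put $u=2d/N_j$ and $\nu=|R|/k$, so that $u\nu\le2d/k$. For $h=(f,w)$, let $s(h)=\Phi_{\varepsilon,f}(Aw)$. Let $i_1,\dots,i_k$ be the sampled indices, and put $E^2=\nu\sum_a\xi_{i_a}^2$.

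We will show that, for every fixed sample and independent uniform signs $\sigma_a$,

$$\mathbb E_\sigma\sup_h\Big[\nu\sum_{a=1}^k\Big(\sigma_a\xi_{i_a}h_{i_a}-\frac{\varphi_{i_a}(h)}\eta\Big)-\frac{s(h)}{\eta D}\Big]\lesssim\eta E^2.\tag{8}$$

We first check that this suffices. Write $\hat Pz=\nu\sum_az_{i_a}$ and $Pz=\sum_{i\in R}z_i=\mathbb E\hat Pz$. With $\xi h$ denoting the entrywise product, let

$$Z_j=\sup_h\Big[(\hat P-P)(\xi h)-\frac{(\hat P+P)\varphi(h)}\eta-\frac{2s(h)}{\eta D}\Big].$$

By Jensen's inequality, replacing $P$ by an independent copy $\hat P'$ of $\hat P$ does not decrease $\mathbb EZ_j$. Exchanging the $a$-th indices of the two samples preserves both their joint law and $\hat P+\hat P'$. We may therefore insert signs into $\hat P-\hat P'$ and split the supremum into two copies of the one in (8). This gives $\mathbb EZ_j\lesssim\eta\|\xi_R\|^2$.

Summing over layers and using property 3 of Lemma 7,

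$$\mathbb E\sup_h\Big[\langle(S^\top S-I)\xi,h\rangle-\frac3\eta\big(\Phi(h)+\hat\Phi(h)\big)\Big]\lesssim\eta\|\xi\|^2 .$$

Lemma 8 follows by rescaling $\eta$.

It is enough to prove (8) for an arbitrary list of at most $2^k$ models, since we can choose one near-maximizer for each sign vector.

**Step 2: Covering the pre-activations by affine subspaces.** Let $I$ be the set of sampled indices. For $\Lambda\ge1$, let $\phi_\Lambda(x)=x^2$ when $|x|\le1$, and $\phi_\Lambda(x)=1+\ln\min\{|x|,\Lambda\}$ otherwise.

**Lemma 9.** *Let $\alpha,\Lambda\ge1$. Consider at most $2^k$ vectors $z$ in the column space of $A$, each satisfying $u\,\phi_\Lambda(z)\le\alpha$. There is a family of at most $\exp(C\alpha\ln^2k)$ affine subspaces of $\mathbb R^I$, each of dimension at most $C\alpha\ln k/(1+\ln\Lambda)$, such that every $z_I$ is within $\ell_\infty$ distance $1$ of one of them.*

**Step 3: Discretizing the predictions.** An example whose charge is already large need not be approximated accurately, so we allow blank entries. A word $\tilde h\in(\mathbb R\cup\{*\})^I$ is a *$\gamma$-sketch* of $h$ if, for each $i\in I$, either $|\tilde h_i-h_i|\le3\gamma$, or $\tilde h_i=*$ and $\varphi_i(h)\ge\gamma^2$.

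**Lemma 10.** *Let $\gamma>0$ and $1\le\alpha\le4k$. For any list of at most $2^k$ models with $u\,s(h)\le\varepsilon\alpha\gamma^2$, there is a set of at most $\exp(C\alpha\ln^2k)$ words that contains a $\gamma$-sketch of each model.*

**Step 4: Chaining.** We may assume $E>0$. By Lemma 6,

$$|h_i|\le\sqrt{u\,s(h)/\varepsilon}\qquad(i\in R).\tag{9}$$

By Cauchy–Schwarz, the bracket in (8) is thus at most $E\sqrt{2d\,s(h)/\varepsilon}-s(h)/(\eta D)$. This is at most $\eta E^2$ unless

$$\frac\varepsilon{2d}\le\frac{s(h)}{\eta^2E^2}\le\frac{2dD^2}\varepsilon .$$

Keep only the models in this range, and round $s(h)$ up to a power of two, denoted $\bar s$. There are $O(\ln k)$ possible values of $\bar s$.

Put $L=\lceil\log_4k\rceil$ and $\gamma_\ell=2^{-\ell}\sqrt{u\bar s/\varepsilon}$. For each $\bar s$ and each $\ell\in[L]$, apply Lemma 10 with $\gamma=\gamma_\ell$ and $\alpha=4^\ell$. This assigns sketches $\tilde h^1,\dots,\tilde h^L$ to each model.

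Let $\pi^0=0$. Set $\pi^\ell_i=\tilde h^\ell_i$ if none of $\tilde h^1_i,\dots,\tilde h^\ell_i$ is blank, and $\pi_i^\ell=\pi_i^{\ell-1}$ otherwise. By (9) and the definition of a sketch,

$$\|\pi^\ell-\pi^{\ell-1}\|_\infty\le9\gamma_\ell,\qquad|h_i-\pi^L_i|\le3\gamma_L+6\sqrt{\varphi_i(h)}.\tag{10}$$

For the second bound, note that a first blank at level $\ell$ leaves an error of at most $3\gamma_{\ell-1}=6\gamma_\ell\le6\sqrt{\varphi_i(h)}$.

The vector $(\pi^\ell-\pi^{\ell-1})/\gamma_\ell$ is determined by $\bar s$ and the first $\ell$ sketches. So it takes at most $\exp(C4^\ell\ln^2k)$ values $v$. Let $Y_\ell$ be the maximum of $|\nu\sum_a\sigma_a\xi_{i_a}v_{i_a}|$ over these values. Fact A.4 gives $\mathbb E_\sigma Y_\ell^2\lesssim\nu E^24^\ell\ln^2k$. Define

$$Y=\sqrt{u/\varepsilon}\,\Big(3E\sqrt\nu+\sum_{\ell=1}^L2^{-\ell}Y_\ell\Big).$$

By Minkowski's inequality and (2),

$$\mathbb E_\sigma Y^2\lesssim\frac{u\nu}\varepsilon E^2\ln^4k\lesssim\frac{E^2}D .$$

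Now write $h_I$ as the sum of the increments and the remainder $h_I-\pi^L$. Use (10), the bound $\nu\sum_a|\xi_{i_a}|\le E\sqrt{\nu k}$, and the inequality $6|\xi_i|\sqrt{\varphi_i}\le9\eta\xi_i^2+\varphi_i/\eta$. These give

$$\nu\sum_a\Big(\sigma_a\xi_{i_a}h_{i_a}-\frac{\varphi_{i_a}(h)}\eta\Big)\le Y\sqrt{\bar s}+9\eta E^2 .$$

Since $\bar s\le2s(h)$, we have $Y\sqrt{\bar s}\le s(h)/(\eta D)+\eta DY^2/2$. Every bracket in (8) is therefore at most $9\eta E^2+\eta DY^2/2$. Taking expectations proves (8), and with it Lemma 8. ∎

## 6 Conclusion

Up to logarithmic factors, formula (1) gives the smallest additive charge available from about $d/\varepsilon$ non-adaptive labels. The quadratic charge of [GTX+24] is optimal when only a Lipschitz bound is available, and it cannot be lowered to a subquadratic one with a label count independent of $n$. At the cost of one factor of $\log n$, it can be lowered to $\Phi_\varepsilon$ and no further.

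Our lower bounds are worst-case over $\mathcal C(\omega,p)$ and assume $d\gtrsim\log(1/\varepsilon)$. Particular links, such as the identity, admit smaller charges. We also leave open the exact charge for adaptive algorithms when the link is unknown and has many monotone pieces.

## A Tools from High Dimensional Probability and Geometry

**Fact A.1** (Row reweighting; [CLM+15, Theorem 2]). For every matrix $A$ with $d$ columns and every $u>0$, there is a diagonal matrix $W$ with entries in $[0,1]$ such that all leverage scores of $WA$ are at most $u$, and at most $d/u$ diagonal entries of $W$ differ from $1$.

**Fact A.2** (Matrix Chernoff; [Tro15]). Let $Z$ be a sum of independent positive semidefinite matrices of dimension at most $d$, each of norm at most $u$. If $\mathbb EZ=\mu I$, then $\Pr[\lambda_{\min}(Z)\le\mu/2]\le d\,e^{-\mu/(8u)}$.

**Fact A.3** (Dual Sudakov minoration; [LT91]). Let $M$ have at most $k$ rows, where $k\ge2$, each of norm at most $1$. The image under $M$ of a Euclidean ball of radius $\sqrt\beta$ can be covered by $\exp(C\beta\ln k)$ balls of $\ell_\infty$ radius $1$.

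**Fact A.4** (Subgaussian maxima; [Ver18]). For a finite set $V$ of vectors and independent uniform signs $\sigma$, we have $\mathbb E\max_{v\in V}\langle\sigma,v\rangle^2\lesssim\ln(2|V|)\max_{v\in V}\|v\|^2$.

**Fact A.5** (Sign patterns). Any $T$ affine functions on a $\kappa$-dimensional affine space realize at most $\sum_{j\le\kappa}2^j\binom Tj\le(2T+1)^\kappa$ patterns in $\{-,0,+\}^T$. This is the standard count of faces of a hyperplane arrangement. It follows from the recurrence $F(T,\kappa)\le F(T-1,\kappa)+2F(T-1,\kappa-1)$.

## B Proofs of the discretization lemmas

### B.1 Proof of Lemma 9

The statement depends only on the column space of $A$ and is trivial for $A=0$. So we may assume that $A$ has orthonormal columns. Its rows $a_1,\dots,a_N$ then satisfy $\|a_i\|^2\le u=2d/N$.

**Reduction to few coordinates.** Let $b=\lceil16d\ln4d\rceil$ and $\beta=2b\alpha/d$. Then $\ln b\lesssim\ln k$ and $\beta\lesssim\alpha\ln k$. Let $B$ be a sequence of $b$ independent uniform row indices. Call $B$ *good for $z$* if

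$$A_B^\top A_B\succeq\frac b{2N}\,\mathrm{Id}\qquad\text{and}\qquad\phi_\Lambda(z_B)\le\beta .$$

The first condition fails with probability at most $d\,e^{-b/(16d)}\le1/4$, by Fact A.2. The second fails with probability at most $1/4$, since $\mathbb E\,\phi_\Lambda(z_B)=(b/N)\phi_\Lambda(z)\le\beta/4$.

Draw $k+1$ such sequences independently. The probability that one of our $2^k$ vectors has no good sequence is at most $1/2$. We can therefore fix $k+1$ sequences that include a good one for every vector. It suffices to cover the vectors for which one given $B$ is good.

These vectors satisfy $z_I=Mz_B$, where $M=A_I(A_B^\top A_B)^{-1}A_B^\top$. The squared norm of row $i$ of $M$ is $a_i^\top(A_B^\top A_B)^{-1}a_i\le4d/b\le1$.

**Describing those coordinates.** Write $z_B=z'+z''+z'''$. Here $z'$ keeps the entries of magnitude above $\Lambda$, $z''$ holds the remaining entries rounded toward zero to integers, and $z'''$ is the rounding error.

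- The support of $z'$ has size at most $\beta/(1+\ln\Lambda)$. There are at most $(b+1)^\beta$ such supports.
- The integer vector $z''$ satisfies $\sum_{z''_i\ne0}(1+\ln|z_i''|)\le\beta$. Give each $v\in\mathbb Z^b$ the weight $\prod_{v_i\ne0}(bv_i^2)^{-1}$. The total weight is $(1+\pi^2/(3b))^b\le e^4$. Since $\ln b\ge2$, the weight of $z''$ is at least $b^{-\beta}$. So there are at most $e^4b^\beta$ choices of $z''$.
- We have $\|z'''\|^2\le\beta$. By Fact A.3, $Mz'''$ is within $\ell_\infty$ distance $1$ of one of $\exp(C\beta\ln k)$ points $o$.

For each support $U$, integer vector $z''$ and point $o$, take the affine subspace $o+Mz''+M\,\mathbb R^U$. These subspaces have the required number, dimension and covering property. ∎

### B.2 Proof of Lemma 10

**A step function for each link.** Fix a model $h=(f,w)$ in the list, and let $\omega,p,\Lambda$ be the parameters of $f$. If $\omega\le\gamma$ everywhere, the zero word is a sketch. Otherwise fix $r>0$ with $\omega(r)=\gamma$, depending only on $f$ and $\gamma$. Put

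$$g(x)=f(rx)/\gamma,\qquad z=Aw/r,\qquad M=\|z\|_\infty .$$

The function $g$ changes by at most $1$ over any interval of length $1$. By Lemma 6 and the assumption on $s(h)$,

$$u\sum_i\rho(\min\{|z_i|,\Lambda\})\le\alpha,\qquad\Phi_{\varepsilon,f}(rM)\le\varepsilon\alpha\gamma^2.\tag{11}$$

In particular, $|g(z_i)|\le\sqrt\alpha$ for every $i$.

Let $a=\lceil\sqrt\alpha\rceil$, and let $G(x)$ be $\lfloor g(\lfloor x\rfloor)\rfloor$ clipped to $[-a,a]$. If $\Lambda<p$, redefine $G(x)=*$ for $|x|>\Lambda+1$.

Suppose that $\|\tilde z-z_I\|_\infty\le1$. We claim that $\gamma G(\tilde z)$, with blanks left blank, is a $\gamma$-sketch of $h$. At a non-blank entry, $|\lfloor\tilde z_i\rfloor-z_i|\le2$. Rounding the value of $g$ adds an error of at most $1$, and clipping can only reduce the error, so $|G(\tilde z_i)-g(z_i)|\le3$. At a blank entry, $|z_i|>\Lambda$ and $\varepsilon\rho(\Lambda)=1$, so Lemma 6(b) gives $\varphi_i(h)\ge\gamma^2$.

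It remains to choose the vectors $\tilde z$ and count the words.

**Known link.** Here $G$ is the same for all models. If $\Lambda<p$, it has $O(\Lambda)$ jumps. If $\Lambda=p$, it has at most $(2a+1)p$ jumps, because it takes at most $2a+1$ values, in monotone order, along the integers of each monotone piece of $g$. In both cases there are $O(k\Lambda)$ jumps.

The first inequality in (11) says that $u\,\phi_\Lambda(z)\le\alpha$. So we can choose $\tilde z$ on one of the subspaces from Lemma 9, of dimension $\kappa\le C\alpha\ln k/(1+\ln\Lambda)$. On this subspace, $G(\tilde z)$ is determined by the signs of $O(k^2\Lambda)$ affine functions. By Fact A.5, the number of words per subspace is at most

$$(Ck^2\Lambda)^\kappa\le\exp(C\alpha\ln^2k).$$

Multiplying by the number of subspaces proves the lemma in this case.

**Unknown link.** Whatever the link, (11) implies $u\,\phi_1(z)\le\alpha$. Apply Lemma 9 with its parameter $\Lambda$ equal to $1$, and choose $\tilde z$ on one of the resulting subspaces, of dimension $\kappa\lesssim\alpha\ln k$. The entries of $\tilde z$ lie in $[-M-1,M+1]$. We claim that $G$ has $O(\alpha)$ jumps on this interval.

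Since $\rho(\lambda)=\lambda$ for $\lambda\ge1$, the second inequality in (11) and Lemma 6(b) give $\min\{M,\Lambda\}\le\alpha$. Jumps occur only at integers and at $\pm(\Lambda+1)$. This proves the claim if $M\le\Lambda$, and also if $\Lambda<p$, when $G$ is blank beyond $\pm(\Lambda+1)$.

In the remaining case, $p=\Lambda\le\alpha$. Taking $\lambda=p$ in (1), we obtain $p\,\omega(rM/p)^2\le\alpha\gamma^2$ from (11). By concavity of $\omega$, the total variation of $g$ over its monotone pieces in $[-M,M]$ is at most

$$\frac{p\,\omega(2rM/p)}\gamma\le2\sqrt{p\alpha}\le2\alpha .$$

On a piece of variation $V$, the function $\lfloor g\rfloor$ changes at most $V+1$ times. So $G$ has at most $2\alpha+2p+O(1)=O(\alpha)$ jumps, as claimed.

Sort the coordinates of $\tilde z$, breaking ties by index. By Fact A.5, at most $(k^2+1)^\kappa$ orderings occur on each subspace. In sorted order, $G(\tilde z)$ consists of $O(\alpha)$ constant runs. Each run has one of $k$ lengths and one of $2a+2=O(k)$ values. The subspace, the ordering and the runs determine the word, so there are at most $\exp(C\alpha\ln^2k)$ words. ∎
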